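\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{alem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{Sharp Depth Threshold and Optimal Spectral Gap for the Trainability of Hamming-Weight Preserving Quantum Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monbroussou et al.\ found the limiting gradient variance of periodic Hamming weight preserving circuits on $n$ qubits. Their theorem concerns a fixed weight $k$, depends on a spectral gap conjecture, and asks for order $n^{k+3}$ repetitions of the gate pattern on a line.

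We prove that every connected pattern, of any length and at any weight, has spectral gap at least $\sin^2(\pi/n)$. This value is attained. We then show that $\pi^{-2}n^2\ln k+O(n^2\ln(2/\varepsilon))$ repetitions bring the variance within relative error $\varepsilon$ of its limit, for every connected pattern, every $k<n/2$ and all input and target states. The order $n^2\ln(2k)$ and the constant $\pi^{-2}$ are optimal. We also determine the variance for gates next to the ends of the circuit. At $k=n/2$ the limit acquires an explicit state-dependent factor between $0$ and $2$.
\end{abstract}

\section{Introduction}

A variational circuit that conserves the Hamming weight (HW) acts on a subspace of dimension $d_k=\binom nk$. For small $k$, this gives a way around barren plateaus \cite{McClean}. Monbroussou, Mamon, Landman, Grilo, Kukla and Kashefi \cite{M} made the idea quantitative for Reconfigurable and Fermionic Beam Splitter (RBS and FBS) gates. Their Theorem~2 considers $L$ repetitions of a connected pattern of gates and the squared Euclidean cost. For a gate at a constant fraction of the depth, it states that the gradient variance approaches
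\begin{equation}
V_*=\frac{8k(n-k)}{n(n-1)\,d_k}.
\end{equation}
The formal version \cite[Appendix F]{M} takes $k=O(1)$, a pattern with polynomially many gates, and $L=\Omega(\Delta^{-1}d_k\,n)$. Here $\Delta$ is the spectral gap of a stochastic matrix attached to the pattern, and it is conjectured there to be inverse polynomial. The conjecture is still assumed in the recent thesis \cite{thesis}.

Informally, our main result is that the variance takes its limiting form once
\[
k\cos^{2L}(\pi/n)\ll1,\qquad\text{that is, shortly after}\qquad L=\frac{n^2}{\pi^2}\ln k .
\]
This holds for every pattern, weight, gate and pair of states, and no earlier threshold is valid for all patterns. The proof rests on a combinatorial fact: a voter model driven by any connected periodic pattern must make two flips per period, on average, for as long as it survives.

Section~\ref{sec:var} gives an exact formula for the variance. Section~\ref{sec:gap} gives the smallest possible spectral gap, and Section~\ref{sec:main} states the depth threshold and its optimality. The proofs are in the appendices.

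\subsection*{Related work}

Algebraic formulas for gradient variances \cite{Fontana,Ragone,Xie} assume that the circuit is close to a 2-design on its group. Other particle-conserving ans\"atze and costs are studied in \cite{Mao,Yan,Kerenidis}.

The stochastic matrices of \cite{M} describe an exclusion process with a deterministic update schedule. For a pattern of $J$ gates, a gap $1/\mathrm{poly}(n,J)$ can be obtained by combining the Caputo--Liggett--Richthammer theorem \cite{CLR} with a comparison of random and systematic scans \cite{GM}. We therefore do not regard the qualitative conjecture as our contribution. What is new about the gap is its exact worst-case value, with no dependence on $J$. A gap estimate used alone also costs a factor $\ln d_k$ in the depth, where the right factor is $\ln k$.

On the line, sharp mixing results are due to Wilson \cite{Wilson}, Lacoin \cite{Lacoin}, Nam and Nestoridi \cite{NN}, and Platnick and Anand \cite{PA}. The eigenvalue $\cos^2(\pi/n)$ of a sweep is known (see \cite{PA}), and our lower bounds use Wilson's height functions. In continuous time, cutoff for exclusion on tori and more general geometries was proved recently \cite{HKS,Chen,HK}, including in the $\chi^2$ sense \cite{HKS}. Negative dependence and the harmonic decomposition of the configuration space, which we also use, appear in that line of work. Here we need something different: a pointwise estimate for an arbitrary periodic schedule, conditioned on an event at the differentiated gate, together with a signed version of it.

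\section{Trainability of periodic HW-preserving circuits}

\subsection{Gates, ansatz and an exact variance formula}\label{sec:var}

Let $n\ge3$, and let $B_k^n$ be the set of $n$-bit strings of weight $k$. For a gate $g$ on qubits $i<j$, let $\tau_g$ exchange bits $i$ and $j$. The gate is $e^{\theta_gA_g}$, where $A_g\ket s=\alpha_g(s)\ket{\tau_gs}$ and
\[
\alpha_g(s)=s_i-s_j\quad\text{(RBS)},\qquad
\alpha_g(s)=(s_i-s_j)(-1)^{\sum_{i<l<j}s_l}\quad\text{(FBS)}.
\]
The matrix $P_g=-A_g^2$ projects onto the \emph{active} strings, those with $s_i\ne s_j$. The \emph{sign} of $g$ is $\sigma_g=-1$ for an RBS and $\sigma_g=(-1)^{j-i}$ for an FBS. If $\bar s$ is the complement of $s$, then $\alpha_g(\bar s)=\sigma_g\alpha_g(s)$. Complementing all bits thus only changes the signs of some angles, so we assume $1\le k\le n/2$ without loss of generality.

\begin{definition}[CPSA, after \cite{M}]
A \emph{pattern} is a finite sequence of RBS and FBS gates, possibly of both kinds. It is \emph{connected} if its gates are the edges of a connected graph on $[n]$. A Connected Periodic Structure Ansatz (CPSA) consists of $L$ repetitions of a connected pattern, with all angles independent and uniform on $[0,2\pi]$.
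\end{definition}

Let $W$ be the matrix of the circuit, and let $W_{<g}$ and $W_{>g}$ be its parts before and after $g$. The input $x$ and the target $y$ are arbitrary real unit vectors indexed by $B_k^n$. We study
\[
\mathcal C(\theta)=\|Wx-y\|_2^2,\qquad V_g=\Var_\theta[\partial_{\theta_g}\mathcal C].
\]

The \emph{exclusion process} of the circuit is the Markov chain $\eta$ on $B_k^n$ that applies $\tau_h$ with probability $1/2$ at each gate $h$. Let $\cA_g$ be the event that $\eta$ is active at $g$. Let $\Sigma$ be the product of the signs of the gates at which $\eta$ changes. For the chain started at $s$, put
\[
K_g(s,t)=\PP_s(\cA_g,\ \eta\text{ ends at }t),\qquad
K_g^\sigma(s,t)=\E_s[\Sigma;\ \cA_g,\ \eta\text{ ends at }t].
\]

\begin{lem}[Exact variance]\label{lem:var}
For every gate $g$ of a CPSA, $\E_\theta[\partial_{\theta_g}\mathcal C]=0$ and
\begin{equation}\label{eq:exact}
V_g=4\sum_{s,t}x_s^2y_t^2K_g(s,t)
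+4\cdot\mathbf 1_{n=2k}\sum_{s,t}x_sx_{\bar s}\,y_ty_{\bar t}\,K_g^\sigma(s,t).
\end{equation}
\end{lem}

The proof is in Appendix~\ref{app:var}. The first sum is the formula of \cite[Lemma 1]{M}, whose proof removes the cross terms by averaging over the input. Lemma~\ref{lem:var} justifies that formula for fixed states when $n\neq2k$. At half filling the second sum cannot be dropped, as we show below.

\subsection{The smallest spectral gap}\label{sec:gap}

Let $T$ be the transition matrix of $\eta$ over one repetition. Its spectral gap is $\Delta=1-|\lambda_2|$, where $|\lambda_2|$ is the second largest modulus of an eigenvalue.

\begin{thm}[Optimal spectral gap]\label{thm:gap}
For every connected pattern and every $k$,
\[
\Delta\ge\sin^2(\pi/n).
\]
Equality holds, for every $k$, for the pattern $(1,2),(2,3),\dots,(n-1,n)$. If all gates act on pairs $(i,i+1)$, then $\Delta$ does not depend on $k$.
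\end{thm}

The proof is in Appendix~\ref{app:gap}. The theorem contains the conjecture of \cite[Appendix F]{M}, without its restrictions on $k$ and on the number of gates. The last assertion explains why the gaps computed there for $k=1$ and $k=2$ coincide.

\subsection{The depth threshold}\label{sec:main}

From now on, $C$ and $c$ denote positive absolute constants that may change from line to line. Constants in $O(\cdot)$ are also absolute. Set
\[
\gamma=\cos^2(\pi/n),\qquad \delta=\sqrt{k\gamma^L},\qquad p_*=\frac{2k(n-k)}{n(n-1)},
\]
so that $V_*=4p_*/d_k$. For a gate $g$ in repetition $r$, let $m_g=\min(r-1,L-r)$. The \emph{activity} of $g$ is measured from the nearer end of the circuit:
\[
p_g=\E_\theta\|P_gW_{<g}\,x\|^2\ \text{ if }r\le\lceil L/2\rceil,\qquad
p_g=\E_\theta\|P_gW_{>g}^{\mathsf T}\,y\|^2\ \text{ otherwise}.
\]

\begin{definition}[Balanced pattern]
A pattern is \emph{balanced} if there are $\chi_1,\dots,\chi_n\in\{\pm1\}$ with $\sigma_g=\chi_i\chi_j$ for each gate $g$ on qubits $i,j$. In that case, for $n=2k$, put $\chi(s)=\prod_{i:s_i=1}\chi_i$ and $\kappa(x)=\sum_s\chi(s)x_sx_{\bar s}\in[-1,1]$.
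\end{definition}

Every FBS pattern is balanced. An RBS pattern is balanced exactly when its graph is bipartite.

\begin{thm}[Gradient variance at the optimal depth]\label{thm:main}
There is an absolute $c>0$ such that the following holds for every CPSA and weight $k\le n/2$ with $\delta\le c$, and for all $x$ and $y$.
\begin{enumerate}
\item Suppose that $k<n/2$, or that $x$ or $y$ is a basis state. Then every gate satisfies
\begin{equation}\label{eq:all}
V_g=\frac{4p_g}{d_k}\bigl(1+O(\delta)\bigr),
\end{equation}
and every gate with $m_g\ge n^2$ satisfies
\begin{equation}\label{eq:bulk}
V_g=V_*\bigl(1+O(\delta+\gamma^{m_g})\bigr).
\end{equation}
\item Suppose that $k=n/2$ and $m_g\ge n^2$. Then
\[
\frac{V_g}{V_*}=
\begin{cases}
1+\kappa(x)\kappa(y)+O(\delta+\gamma^{m_g})&\text{if the pattern is balanced},\\
1+O(\delta^{c}+\gamma^{m_g})&\text{otherwise}.
\end{cases}
\]
\end{enumerate}
\end{thm}

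The proof is in Appendix~\ref{app:main}. To compare with \cite{M}, take $k<n/2$ and a gate in repetition $\lfloor\alpha L\rfloor$, with $0<\alpha<1$. Since $\gamma\le e^{-\pi^2/n^2}$, for $0<\varepsilon<1$ we get $|V_g/V_*-1|\le\varepsilon$ as soon as
\begin{equation}\label{eq:depth}
L\ \ge\ \frac{n^2}{\pi^2}\ln k+\frac{C\,n^2}{\min(\alpha,1-\alpha)}\ln\frac2\varepsilon .
\end{equation}
In particular, $n^3$ repetitions give an exponentially small relative error for all these $k$ at once. A relative error is needed when $k$ grows, because $V_*$ itself can be exponentially small. Beyond the depth \eqref{eq:depth}, the variance is inverse polynomial exactly when $k=O(1)$, and exponentially small exactly when $k=\Omega(n)$.

Both extremes of the half-filling factor occur. On a line with $4\mid n$, the states $x_\pm=(\ket s\pm\chi(s)\ket{\bar s})/\sqrt2$ have $\kappa(x_\pm)=\pm1$. With input $x_+$, the limiting variance is $2V_*$ for the target $x_+$ and $0$ for the target $x_-$.

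For the converse, consider the \emph{brickwork} pattern. Its first layer consists of the gates $(z,z+1)$ with $z\equiv k\pmod 2$, and its second layer of the remaining gates $(z,z+1)$.

\begin{thm}[Optimality of the depth]\label{thm:opt}
Take $L$ repetitions of the brickwork pattern and $x=\ket{1^k0^{n-k}}$.
\begin{enumerate}
\item If $L\ge Cn^2$, $\delta\ge C$ and $y=x$, then $V_g\ge c\,\delta^2V_*$ for every gate in the $L$-th of the $2L$ layers.
\item For every gate $g$ on qubits $n-1,n$, there is a basis state $y$ with $V_g\le C\,\dfrac{k^2+L}{n^2}\,V_*$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:opt}. Note that $\delta=1$ at $L=\pi^{-2}n^2\ln k+O(\ln k)$. For large $k$, the first part therefore shows that \eqref{eq:depth}, with $\alpha=1/2$ and fixed $\varepsilon$, is optimal up to an additive $O(n^2)$. For bounded $k$, the second part shows that order $n^2$ repetitions are needed.

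\section{Discussion}

Among all connected periodic architectures, the line has the smallest spectral gap. Up to $O(n^2)$ repetitions, it is also the last to reach the limiting gradient variance. The worst-case depth in Theorem~2 of \cite{M} is therefore $\Theta(n^2\ln 2k)$, with no conjecture and no design assumption. For this cost, RBS and FBS gates give the same variance except at half filling.

The threshold is a worst case, and well-connected patterns can converge sooner. Our results concern the squared Euclidean cost of \cite{M}, which is affine in the output amplitudes. The variance of a general observable involves fourth moments of the amplitudes and is not treated here.

\appendix

\section{Proof of Lemma~\ref{lem:var}}\label{app:var}

We have $\mathcal C=2-2y^{\mathsf T}Wx$ and $e^{\theta A}=(I-P)+P\cos\theta+A\sin\theta$. The derivative $A\cos\theta-P\sin\theta$ has mean zero, and hence so does the gradient. By independence of the angles, $V_g=4y^{\mathsf T}Xy$, where $X$ is obtained from $xx^{\mathsf T}$ by applying one map per gate, in circuit order. The map is $\Phi'_g$ at $g$ and $\Phi_h$ at each $h\neq g$, where
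\[
\Phi'_h(Y)=\tfrac12\bigl(P_hYP_h+A_hYA_h^{\mathsf T}\bigr),\qquad
\Phi_h(Y)=(I-P_h)Y(I-P_h)+\Phi_h'(Y).
\]

Consider $\ket s\bra{s'}$, and let $D$ be the set of positions where $s$ and $s'$ differ. If $h$ has exactly one qubit in $D$, then exactly one of $s,s'$ is active, and both maps give zero. Otherwise the image is a combination of $\ket s\bra{s'}$ and $\ket{\tau_hs}\bra{\tau_hs'}$, which have the same set $D$. The pattern is connected, so only $D=\emptyset$ and $D=[n]$ survive. The latter requires $n=2k$.

In these two cases, if $s$ is inactive, then $\Phi_h$ fixes the matrix unit and $\Phi'_h$ kills it. If $s$ is active, both maps act by
\[
\ket s\bra s\mapsto\tfrac12\bigl(\ket s\bra s+\ket{\tau_hs}\bra{\tau_hs}\bigr),\qquad
\ket s\bra{\bar s}\mapsto\tfrac12\bigl(\ket s\bra{\bar s}+\sigma_h\ket{\tau_hs}\bra{\tau_h\bar s}\bigr).
\]
These are the transitions that define $K_g$ and $K_g^\sigma$, which proves \eqref{eq:exact}. \qed

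\medskip
Since the maps preserve $D$, the same computation gives
\begin{equation}\label{eq:act}
\E_\theta\|P_gW_{<g}x\|^2=\sum_sx_s^2\,\PP_s(\cA_g).
\end{equation}

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

We bound the survival probability of a voter model, transfer the bound to the exclusion process by duality, and then read off the spectrum. Write $\rho=k/n$. Since $-t^{-2}\ln\cos t$ increases on $(0,\pi/2)$,
\begin{equation}\label{eq:gamma}
2^{-18}\le\gamma^{n^2}\le e^{-\pi^2}.
\end{equation}
A \emph{segment} is a run of consecutive gates in the periodic repetition of the pattern or of the reversed pattern. Its \emph{length} is the number of complete repetitions it contains. The reverse of a segment is a segment of the same length.

\subsection{The voter model makes two flips per repetition}

Colour the qubits red and blue. In the \emph{voter model}, each gate chooses one of its two qubits with a fair coin and gives its colour to both. If the two colours were different, one qubit \emph{flips}.

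\begin{alem}\label{lem:flips}
Every realization whose colouring is non-constant after $m$ repetitions of a connected pattern has made at least $2m-n$ flips.
\end{alem}

\begin{proof}
Constant colourings are absorbing, so the colouring is non-constant throughout. Let $G$ be the graph of the pattern. For a vertex $v$, consider the last gate of the pattern that touches $v$. Let $v^*$ be its other endpoint, and let $U_v$ be the component of $G-v$ containing $v^*$. Call $v$ \emph{paired} if this gate is also the last one that touches $v^*$. Call $v$ \emph{guarded}, in a given colouring, if it is not paired and $U_v\cup\{v\}$ is monochromatic. We use two facts.

(F1) A guarded vertex stays guarded until it flips. Indeed, $v$ is the only neighbour of $U_v$ outside $U_v$.

(F2) If $u$ and $v$ are guarded and $u\in U_v$, then $|U_u|<|U_v|$. To see this, note that $[n]\setminus U_v$ is connected, contains $v$ and avoids $u$. If $v\in U_u$, then $U_u\supseteq[n]\setminus U_v$, and the colouring would be constant. So the connected set $U_u\cup\{u\}$ avoids $v$, and it is therefore contained in $U_v$.

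Fix a repetition other than the first. Let $N_u$ be the number of flips of $u$ during it, and put
\[
w_u=N_u+\mathbf 1[u\text{ guarded at its end}]-\mathbf 1[u\text{ guarded at its start}].
\]
By (F1), $w_u\ge0$. Also $w_u\ge N_u-1$ always, and $w_u\ge N_u$ if $u$ is not initially guarded. We claim that $\sum_uw_u\ge2$.

\emph{Case 1: some initially guarded vertex flips.} Choose such a vertex $v$ with $|U_v|$ minimal, and say that $U_v\cup\{v\}$ is initially blue. Let $N'$ be the number of flips in $U_v$. By (F2), no vertex of $U_v$ that flips is initially guarded. Hence $\sum_uw_u\ge w_v+N'$, and we are done if $N'\ge2$.

If $N'=0$, then $v^*$ stays blue, so $v$ is blue after its last gate. Thus $N_v\ge2$ and $v$ is guarded at the end, which gives $w_v\ge2$.

If $N'=1$, it suffices to show that $N_v\ge2$. Otherwise $v$ ends red, so $v^*$ is red just after the last gate of $v$. The only flip in $U_v$ has then taken place, and $v^*$ remains the only red vertex of $U_v$. Since $v$ is not paired, a later gate touches $v^*$. Its other endpoint is not $v$, so it is a blue vertex of $U_v$. This gate causes a second flip in $U_v$, a contradiction.

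\emph{Case 2: no initially guarded vertex flips.} Then $\sum_uw_u\ge\sum_uN_u$. There is at least one flip, because $G$ is connected. Suppose there is exactly one, at $v$. Every edge of $G-v$ must then be monochromatic, and so is $U_v$. After its last gate, $v$ agrees with $v^*$. Hence $U_v\cup\{v\}$ is monochromatic at the end, and $v$ disagreed with $v^*$ at the start. A paired vertex agrees with its partner at the end of every repetition, including the previous one. So $v$ is not paired. It is therefore guarded at the end, and $w_v=2$.

This proves the claim. The endpoints of the final gate are paired, so at most $n-2$ vertices are guarded at any time. Summing the claim over repetitions $2,\dots,m$ gives at least $2(m-1)-(n-2)$ flips.
\end{proof}

\begin{alem}\label{lem:surv}
Start with $z$ red qubits. After a segment of length $m\ge n^2$, the colouring is non-constant with probability at most $C\gamma^mz/n$.
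\end{alem}

\begin{proof}
At successive flips, the number of red qubits performs a simple random walk. By Lemma~\ref{lem:flips}, the event requires this walk to stay in $\{1,\dots,n-1\}$ for $N=2m-n$ steps. Diagonalizing the killed walk, this has probability
\[
\frac2n\sum_{\substack{1\le l<n\\ l\text{ odd}}}\cot\frac{\pi l}{2n}\,\sin\frac{\pi lz}{n}\,\cos^N\frac{\pi l}{n}
\ \le\ \frac{4z}{n}\sum_{l=1}^{n-1}\Bigl|\cos\frac{\pi l}{n}\Bigr|^N .
\]
Now $|\cos(\pi l/n)|\le\cos(\pi/n)^{\min(l,n-l)}$ and $N\ge n^2$. By \eqref{eq:gamma}, the last sum is at most $C\gamma^{m-n/2}\le C\gamma^m$.
\end{proof}

\subsection{Duality}

Place a label on each qubit, and let each gate exchange its two labels with probability $1/2$. Two labels \emph{meet} when they enter the same gate. Given a segment, let $\hat a$ be the final position of the label started at $a$ and moved along the \emph{reversed} segment. The exclusion process run from $s$ along the segment ends at $\eta_a=s_{\hat a}$.

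Now run the voter model along the segment, with initial red set $S_0$ and final red set $S$. Trace the final colours of $a$ and $b$ back to their origins. The two lineages move like two labels until they meet, and then they merge. This is the classical voter duality \cite{Liggett}. Say that a set \emph{separates} two points if it contains exactly one of them. Then
\begin{equation}\label{eq:dual}
\begin{gathered}
\PP(a\in S)=\PP(\hat a\in S_0),\\
\PP(S\text{ separates }a,b)=\PP(\text{labels }a,b\text{ do not meet},\ S_0\text{ separates }\hat a,\hat b).
\end{gathered}
\end{equation}

\begin{alem}\label{lem:two}
For a segment of length $m\ge n^2$, all $a\neq b$, all $v$ and all $s\in B_k^n$:
\begin{enumerate}
\item[(a)] the labels $a,b$ fail to meet with probability at most $C\gamma^m$;
\item[(b)] $|\PP(\hat a=v)-1/n|\le C\gamma^m/n$;
\item[(c)] at the end of the segment, $\PP_s(\eta_a\ne\eta_b)=p_*(1+O(\gamma^m))$.
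\end{enumerate}
\end{alem}

\begin{proof}
(a) Sum the second identity in \eqref{eq:dual} over the $n$ singletons $S_0$. The right side becomes twice the probability of not meeting. The left side is at most $C\gamma^m$ by Lemma~\ref{lem:surv}.

(b) Take $S_0=\{v\}$. The numbers $\PP(\hat a=v)=\PP(a\in S)$ sum to one over $a$. By Lemma~\ref{lem:surv}, any two of them differ by at most $C\gamma^m/n$.

(c) For distinct $a,a',b$,
\[
\PP_s(\eta_a\ne\eta_b)-\PP_s(\eta_{a'}\ne\eta_b)=\E\bigl[(s_{\hat a}-s_{\hat a'})(1-2s_{\hat b})\bigr].
\]
If the labels $a,a'$ meet, reversing the coin at their first meeting changes the sign of the integrand. So that event contributes zero. By \eqref{eq:dual} with $S_0=\{v:s_v=1\}$, the rest is at most $C\rho\gamma^m$ in absolute value. Any two pairs of qubits are linked by at most two such replacements. Finally, the average of $\PP_s(\eta_a\neq\eta_b)$ over all pairs is exactly $p_*$, and $p_*\ge\rho$.
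\end{proof}

\subsection{Contraction of the harmonic levels}

For a tuple $M=(a_1,b_1,\dots,a_\ell,b_\ell)$ of distinct qubits, let $\psi_M(\eta)=\prod_{i=1}^\ell(\eta_{a_i}-\eta_{b_i})$. Let $H_\ell$ be the span of these functions on $B_k^n$, with $H_0$ the constants. We use the following standard fact \cite{Filmus,James}. For $k\le n/2$, the real functions on $B_k^n$ are the orthogonal sum of $H_0,\dots,H_k$ under the uniform measure. Each $H_\ell$ is the absolutely irreducible representation of $S_n$ of shape $(n-\ell,\ell)$, of dimension $\binom n\ell-\binom n{\ell-1}$.

\begin{alem}\label{lem:level}
Fix a segment, and let $q$ be the largest probability that two given labels fail to meet along its reverse. For $\ell\ge1$, let $\mathcal N_M$ be the event that none of the pairs $(a_i,b_i)$ meets. Then
\[
\E_s[\psi_M(\eta)]=\E\bigl[\psi_{\hat M}(s);\mathcal N_M\bigr],\qquad
\PP(\mathcal N_M)\le q^{\max(1,\ell/2)} .
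\]
\end{alem}

\begin{proof}
We have $\psi_M(\eta)=\psi_{\hat M}(s)$. Outside $\mathcal N_M$, reverse the coin at the first gate where one of the pairs meets. This involution exchanges $\hat a_i$ and $\hat b_i$ for that pair only, so it changes the sign of $\psi_{\hat M}$. The identity follows.

Clearly $\PP(\mathcal N_M)\le q$. The other bound is an adaptive form of the inequalities in \cite{Finner,CLL}. Let $Z_i(t)$ be the probability that pair $i$ never meets, given the first $t$ coins. This is a martingale. Each pair moves as a Markov chain by itself, so $Z_i$ does not change at a gate that holds neither of its labels. Given the past, at most two known factors of $\prod_iZ_i^{1/2}$ can therefore change at the next gate. By Cauchy--Schwarz, this product is a supermartingale. It starts at a value at most $q^{\ell/2}$ and ends at $\mathbf 1_{\mathcal N_M}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
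Each $H_\ell$ is invariant under $T$. For $\ell\ge1$ and $m\ge n^2$, Lemmas~\ref{lem:two}(a) and~\ref{lem:level} give $\|T^m\psi_M\|\le C\gamma^m\|\psi_M\|$. So the spectral radius of $T$ on $H_\ell$ is at most $\gamma$, and $\Delta\ge1-\gamma=\sin^2(\pi/n)$.

For equality, use the heights $h_z=\sum_{a\le z}(\eta_a-\rho)$. Here $h_0=h_n=0$, and $h_1,\dots,h_{n-1}$ is a basis of $H_1$. The gate $(z,z+1)$ changes only the $z$-th mean height, by
\begin{equation}\label{eq:height}
\E h_z\ \leftarrow\ \tfrac12(\E h_{z-1}+\E h_{z+1}).
\end{equation}
Applying this for $z=1,\dots,n-1$ multiplies the vector $(\cos^z(\pi/n)\sin(\pi z/n))_z$ by $\gamma$, by induction on $z$. So $\gamma$ is an eigenvalue for every $k$.

Finally, with gates $(i,i+1)$ only, two labels $a<b$ keep their order until they meet. The event that they meet contributes zero to $\E[\hat b-\hat a]$, so $q\le\max_{a<b}\E[\hat b-\hat a]$. The exponential rate of this one-label quantity is at most the spectral radius of $T$ on $H_1$. By Lemma~\ref{lem:level}, no $H_\ell$ with $\ell\geq1$ has a larger spectral radius. The representation $H_1$ is the same for every $k$, so $\Delta$ does not depend on $k$.
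\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We estimate $K_g(s,t)$ pointwise by cutting the circuit into three parts. The outer parts bring the contribution of $H_\ell$ down to $C^\ell$. The middle part then makes the sum over $\ell\geq1$ small.

\subsection{Negative dependence}

A law on $\{0,1\}^n$ is \emph{strongly Rayleigh} if its generating polynomial does not vanish when all variables have positive imaginary part. We use these results of \cite{BBL}.
\begin{enumerate}
\item[(R1)] Point masses and the uniform law on $B_k^n$ are strongly Rayleigh. The property is preserved by conditioning on the value of a coordinate, and by exchanging two coordinates with probability $1/2$ \cite[Theorem 4.20]{BBL}.
\item[(R2)] Under such a law, distinct coordinates have non-positive covariance. The sum of any $\ell$ coordinates is distributed as a sum of $\ell$ independent Bernoulli variables.
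\end{enumerate}
On $B_k^n$ the sum of all coordinates is constant, so (R2) gives
\begin{equation}\label{eq:cov}
\sum_{b\ne a}|\Cov(\eta_a,\eta_b)|=\Var(\eta_a)\le\E\eta_a .
\end{equation}
Conditioning on a value of $\eta_a$ shifts $\E\eta_b$ by $\pm\Cov(\eta_a,\eta_b)$ divided by the probability of that value. By the equality in \eqref{eq:cov}, the vector of means moves by at most $2$ in $\ell^1$. Applying this twice gives:
\begin{enumerate}
\item[(R3)] Conditioning a strongly Rayleigh law on $B_k^n$ on the values of two coordinates moves its vector of means by at most $4$ in $\ell^1$.
\end{enumerate}

Call a law $\mu$ on $B_k^n$ \emph{$B$-regular} if, for all $1\le\ell\le k$ and all tuples $M$ of $\ell$ pairs,
\[
|\mu(\psi_M)|\le\bigl(B\ell k/n^2\bigr)^{\ell/2}.
\]
This property is preserved by mixtures. By Lemma~\ref{lem:level}, it is also preserved by running the process along any segment.

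\begin{alem}\label{lem:reg}
Let $\mu_0$ be a strongly Rayleigh law on $B_k^n$ with $\sum_a|\mu_0(\eta_a)-\rho|\le B_0\sqrt k$. Its image $\mu$ under a segment of length at least $n^2$ is $B$-regular, with $B$ depending only on $B_0$.
\end{alem}

\begin{proof}
Constants in this proof may depend on $B_0$. By Lemma~\ref{lem:two}(b), $\PP(\hat a=v)\le C/n$. The set $\{\hat a,\hat b\}$ is the state of a two-particle exclusion process, so (R1) and (R2) give $\PP(\hat a=v,\hat b=w)\le C/n^2$ for $a\ne b$. Put $u_v=\mu_0(\eta_v)-\rho$. Using \eqref{eq:cov}, we obtain for $a\neq b$
\begin{align*}
|\mu(\eta_a-\rho)|&\le \frac Cn\|u\|_1\le \frac{C\sqrt k}{n},\\
\bigl|\mu\bigl((\eta_a-\rho)(\eta_b-\rho)\bigr)\bigr|&\le\frac C{n^2}\sum_{v\ne w}\bigl(|\Cov_{\mu_0}(\eta_v,\eta_w)|+|u_vu_w|\bigr)\le\frac{Ck}{n^2}.
\end{align*}

Let $I$ be a set of $\ell$ qubits. Let $\beta_1,\dots,\beta_\ell$ be the Bernoulli parameters that (R2) provides for $\sum_{a\in I}\eta_a$ under $\mu$. The product $\prod_{a\in I}(z+\eta_a-\rho)$ depends on $\eta$ only through this sum. Hence
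\[
\mu\Bigl(\prod_{a\in I}(z+\eta_a-\rho)\Bigr)=\prod_{i=1}^\ell(z+\beta_i-\rho).
\]
(This is a one-variable form of the kernel polynomial of \cite{AB}.) Comparing the coefficients of $z^{\ell-1}$ and $z^{\ell-2}$ gives
\[
\sum_i(\beta_i-\rho)^2=\Bigl(\sum_{a\in I}\mu(\eta_a-\rho)\Bigr)^2-\sum_{\substack{a,b\in I\\a\ne b}}\mu\bigl((\eta_a-\rho)(\eta_b-\rho)\bigr)\le\frac{C\ell^2k}{n^2}.
\]
Now set $z=0$. The inequality of arithmetic and geometric means gives
\[
\Bigl|\mu\Bigl(\prod_{a\in I}(\eta_a-\rho)\Bigr)\Bigr|\le(C\ell k/n^2)^{\ell/2}.
\]
Each $\psi_M$ is a signed sum of $2^\ell$ such products.
\end{proof}

\begin{alem}\label{lem:overlap}
Let $\mu$ and $\nu$ be $B$-regular, and let $\mu'$ be the image of $\mu$ under a segment of length $m$. There are $c_B,C_B>0$, depending only on $B$, such that $\gamma^m\le c_B$ implies
\[
\Bigl|d_k\sum_s\mu'(s)\nu(s)-1\Bigr|\le C_B\gamma^m .
\]
\end{alem}

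\begin{proof}
Use the inner product of the uniform probability measure. Write $(k)_\ell$ for the falling factorial, and recall that $(k)_\ell\ge(k/e)^\ell$. For a tuple of $\ell$ pairs,
\[
\|\psi_M\|^2=\frac{2^\ell(k)_\ell(n-k)_\ell}{(n)_{2\ell}}\ge\Bigl(\frac k{e^2n}\Bigr)^\ell,\qquad \dim H_\ell\le\Bigl(\frac{en}\ell\Bigr)^\ell .
\]
By Schur's lemma, the average over $M$ of the orthogonal projection onto $\psi_M$ equals the projection onto $H_\ell$ divided by $\dim H_\ell$. Applying this to the densities $d_k\mu'$ and $d_k\nu$ gives
\[
d_k\sum_s\mu'(s)\nu(s)-1=\sum_{\ell=1}^k\dim H_\ell\ \operatorname*{avg}_M\frac{\mu'(\psi_M)\,\nu(\psi_M)}{\|\psi_M\|^2}.
\]
By Lemma~\ref{lem:level} and regularity, the $\ell$-th term is at most $(e^3B)^\ell q^{\max(1,\ell/2)}$ in absolute value. If $c_B$ is small, then \eqref{eq:gamma} forces $m\ge n^2$, and Lemma~\ref{lem:two}(a) gives $q\le C\gamma^m$. The terms with $\ell\geq 2$ are then bounded by a geometric series of ratio at most $1/2$, and the whole sum is at most $C_B\gamma^m$.
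\end{proof}

\subsection{The pointwise estimate}

Since $\mathcal C=\|x-W^{\mathsf T}y\|^2$, we may reverse the circuit and exchange $x$ with $y$. We therefore assume that $g$ lies in one of the first $\lceil L/2\rceil$ repetitions.

\begin{alem}\label{lem:point}
If $\delta\le c$, then $K_g(s,t)=d_k^{-1}\,\PP_s(\cA_g)\,(1+O(\delta))$ for all $s$ and $t$.
\end{alem}

\begin{proof}
We may assume $\PP_s(\cA_g)>0$. Let $m_0$ be the least integer with $m_0\ge n^2$ and $\gamma^{m_0}\le k^{-1/2}$. By \eqref{eq:gamma} and $\gamma\geq1/4$, we have $\gamma^{m_0}\ge ck^{-1/2}$. Put $m_1=\lfloor L/2\rfloor-m_0-2n^2$. Then $\gamma^{m_1}\le C\delta$, so $m_1>0$ when $\delta$ is small. Cut the circuit into three parts of
\[
\lceil L/2\rceil+n^2,\qquad m_1,\qquad m_0+n^2
\]
repetitions.

Run the process from $s$. After $\lceil L/2\rceil\ge m_0$ repetitions, Lemma~\ref{lem:two}(b) gives
\[
\sum_a|\E\eta_a-\rho|\le Ck\gamma^{m_0}\le C\sqrt k .
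\]
Condition on one of the two active values of the bits entering $g$, provided it has positive probability. The law remains strongly Rayleigh by (R1). By (R3), the vector of means at $g$ moves by at most $4$ in $\ell^1$. Later gates average pairs of means, so they do not increase this distance. The bound $C\sqrt k$ therefore also holds after conditioning.

Apply Lemma~\ref{lem:reg} to the next $n^2$ repetitions, and mix the two active values. This shows that the law $\mu$ at the end of the first part, conditioned on $\cA_g$, is $C$-regular.

Let $\nu$ be the law obtained by running the process from $t$ along the reverse of the third part. The same argument, without conditioning, shows that $\nu$ is $C$-regular. Each gate has a symmetric transition matrix, so
\[
K_g(s,t)=\PP_s(\cA_g)\sum_{s'}\mu'(s')\nu(s'),
\]
where $\mu'$ is the image of $\mu$ under the middle part. Lemma~\ref{lem:overlap} completes the proof.
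\end{proof}

\subsection{Cancellation for unbalanced patterns}

\begin{alem}\label{lem:sign}
For $m$ repetitions of a connected unbalanced pattern, let $R(s,t)=\E_s[\Sigma;\ \eta\text{ ends at }t]$. Then, for every $s$,
\[
\sum_t|R(s,t)|\le4\cdot2^{-\lfloor m/(10n^2)\rfloor}\le 8\gamma^{m/180}.
\]
\end{alem}

\begin{proof}
Move the labels forward, each carrying its bit of $s$. Follow one label carrying $1$ and one carrying $0$. Let $\epsilon$ be the running product of the signs of the gates at which exactly one of these two labels has moved. A meeting of the two labels at a gate $h$ has \emph{type} $\sigma_h\epsilon$.

Suppose both types occur. Reverse the coins at the first meeting $h_1$ and at the first meeting $h_2$ of the other type. This exchanges the two trajectories between $h_1$ and $h_2$ and changes no other trajectory. It is an involution that preserves the meetings, their types and the final string.

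Under this involution, the gates $h_1$ and $h_2$ multiply $\Sigma$ by $\sigma_{h_1}\sigma_{h_2}$. Between them, a swap that moves exactly one of the two labels changes $\eta$ in exactly one of the two realizations. So $\Sigma$ is multiplied in total by the product of the two types, which is $-1$. These realizations cancel in $R(s,t)$. It remains to show that a given type $\omega$ is absent with probability at most $2\cdot2^{-\lfloor m/(10n^2)\rfloor}$.

Consider the double cover $[n]\times\{\pm1\}$, in which a gate $h$ on $i,j$ lifts to the two edges $e_z=\{(i,z),(j,\sigma_hz)\}$, $z=\pm1$. The cover is connected because the pattern is connected and unbalanced. Lift the two labels, with initial signs whose product is $\omega$. They enter the same lifted edge exactly at meetings of type $\omega$.

Colour the cover by independent fair coins, and update the colouring along the reversed sequence of gates as follows. At $h$, choose $z$ uniformly. Give both ends of $e_z$ the colour of its end over $i$, and both ends of $e_{-z}$ the colour of its end over $j$. The two lineages move like the lifted labels until they enter the same edge, and then they merge. If they never merge, they carry different colours with probability $1/2$. So type $\omega$ is absent with probability at most twice the probability that the final colouring is non-constant.

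Let $N$ count the red points of the cover, and let $D$ count the qubits whose two lifts have different colours. Call a gate \emph{effective} if one of its lifted edges is bichromatic. At an effective gate there are three possibilities.
\begin{itemize}
\item Exactly one edge is bichromatic. Then $N$ and $D$ each change by $\pm1$, with mean zero.
\item Both edges are bichromatic and the two lifts of $i$ agree. Then $N$ is unchanged and $D$ increases by $2$.
\item Both edges are bichromatic and the two lifts of $i$ disagree. Then $N$ changes by $\pm2$, with mean zero, and $D$ decreases by $2$.
\end{itemize}
In each case, $N^2+D/2$ increases by at least $1$ in expectation. This quantity lies in $[0,5n^2]$, so the expected number of effective gates is at most $5n^2$. Every repetition that starts from a non-constant colouring contains an effective gate. By Markov's inequality, any colouring becomes constant within $10n^2$ repetitions with probability at least $1/2$. Iterating proves the first bound, and \eqref{eq:gamma} gives the second.
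\end{proof}

\subsection{Conclusion of the proof}

Under the hypothesis of part 1, the second sum in \eqref{eq:exact} vanishes. Lemma~\ref{lem:point} and \eqref{eq:act} then give \eqref{eq:all}. If $m_g\ge n^2$, Lemmas~\ref{lem:two}(c) and~\ref{lem:point} give, for every $k\le n/2$,
\begin{equation}\label{eq:K}
K_g(s,t)=\frac{p_*}{d_k}\bigl(1+O(\delta+\gamma^{m_g})\bigr).
\end{equation}
This proves \eqref{eq:bulk}. It also evaluates the first sum in \eqref{eq:exact} for part 2. For the second sum, note that $\sum_s|x_sx_{\bar s}|\le1$, and likewise for $y$.

Suppose the pattern is balanced. A change of $\eta$ at $h$ multiplies $\chi(\eta)$ by $\sigma_h$, so $K^\sigma_g(s,t)=\chi(s)\chi(t)K_g(s,t)$. By \eqref{eq:K}, the second term of \eqref{eq:exact} equals $V_*\bigl(\kappa(x)\kappa(y)+O(\delta+\gamma^{m_g})\bigr)$.

Suppose the pattern is unbalanced. Keep $\mu$, $\nu$ and $m_1$ from the proof of Lemma~\ref{lem:point}, and cut the middle part into three pieces of at least $\lfloor m_1/3\rfloor$ repetitions each. Let $\tilde\mu$ be the image of $\mu$ under the first piece, and $\tilde\nu$ the image of $\nu$ under the reverse of the last piece. Both are $C$-regular. For small $\delta$, Lemma~\ref{lem:overlap} applied to the pairs $(\mu,\tilde\mu)$ and $(\nu,\tilde\nu)$ gives $\sum\tilde\mu^2\le2/d_k$ and $\sum\tilde\nu^2\le2/d_k$.

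Let $R$ be the signed kernel of the central piece. The matrix with entries $|R(s',t')|$ has row sums at most $C\delta^{1/540}$, by Lemma~\ref{lem:sign}. Its column sums are at most $1$, since it is dominated by a doubly stochastic matrix. Its operator norm is therefore at most $C\delta^{1/1080}$, and
\[
|K_g^\sigma(s,t)|\le\PP_s(\cA_g)\sum_{s',t'}\tilde\mu(s')\,|R(s',t')|\,\tilde\nu(t')\le C\delta^{1/1080}\,\frac{p_*}{d_k}.
\]
The second term of \eqref{eq:exact} is thus $O(\delta^cV_*)$. \qed

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

Let $s=1^k0^{n-k}$. For $y=\ket t$, Lemma~\ref{lem:var} gives $V_g=4K_g(s,t)$.

\subsection{The leading constant}

Let $\Lambda_1,\dots,\Lambda_{2L}$ be the transition matrices of the layers. They are orthogonal projections, and $\Lambda_{2L-i}=\Lambda_i$. The last layer fixes $\ket s$, because it does not contain the gate $(k,k+1)$. For $g$ in layer $L$, the projection $P_g$ commutes with $\Lambda_L$. Let $\mu$ be the law after $L$ layers, and let $\cA$ be the set of strings active at $g$. Then
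\[
K_g(s,s)=\|P_g\Lambda_L\cdots\Lambda_1\ket s\|^2=\sum_{t\in\cA}\mu(t)^2 .
\]

Define $F_{\rm odd}=\frac1n\sum_{z\text{ odd}}\sin(\pi z/n)\,h_z$, and $F_{\rm even}$ likewise. Each has mean zero under the uniform law. Each has the form $\sum_a\phi_a\eta_a+\text{constant}$, with $0\le\phi_a\le1$. By \eqref{eq:height}, a layer of one parity sets the mean of the function of that parity to $\cos(\pi/n)$ times the mean of the other.

All heights of $s$ are non-negative, and $h_z(s)\ge k/3$ for $n/3\le z\le2n/3$. The hypothesis $\delta\ge C$ forces $n$ to be large, so both functions are at least $ck$ at $s$. The function $F$ with the parity of layer $L$ therefore satisfies
\[
\mu(F)\ge ck\cos^L(\pi/n)=c\sqrt k\,\delta .
\]
By (R3), $\mu(F\mid\cA)\ge c\sqrt k\,\delta-4$.

Now condition the uniform law on either active value of the two bits. The mean of $F$ is then at most $4$ in absolute value by (R3), and its variance is at most $k$ by (R2). Hence $\sum_{t\in\cA}F(t)^2\le d_kp_*(k+16)$. Since $L\ge Cn^2$, Lemma~\ref{lem:two}(c) gives $\mu(\cA)\ge p_*/2$. By Cauchy--Schwarz, for $\delta\ge C$,
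\[
K_g(s,s)\ge\frac{\mu(\cA)^2\,\mu(F\mid\cA)^2}{d_kp_*(k+16)}\ge c\,\delta^2\,\frac{p_*}{d_k}.
\]
This proves part 1.

\subsection{The diffusive scale}

Start the voter model from the red set $\{1,\dots,k\}$. The red set remains an interval $\{1,\dots,Z\}$. Here $Z$ is a martingale of mean $k$ that makes at most one step $\pm1$ per layer. Each layer thus increases $\E Z^3$ by at most $3k$, and $\E Z^3\le k^3+6kL$ throughout the circuit. For a gate $g$ on qubits $n-1,n$, the first identity in \eqref{eq:dual} gives, just before $g$,
\[
\PP_s(\cA_g)\le\E\eta_{n-1}+\E\eta_n\le2\,\PP(Z\ge n-1)\le\frac{2(k^3+6kL)}{(n-1)^3}\le Cp_*\frac{k^2+L}{n^2}.
\]
The average of $4K_g(s,t)$ over $t\in B_k^n$ is $4\PP_s(\cA_g)/d_k$. Some basis target therefore satisfies the bound of part 2. \qed

\end{document}
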